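# Beyond Random Projection Neural Networks: Training the hidden layer exactly triples the convergence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the exponential convergence of Random Projection Neural Networks (RPNNs) can be improved. Consider $N$ logistic neurons and the functions analytic and bounded in the Bernstein ellipse of parameter $\rho$. With the best frozen hidden layer, the worst-case error is $\rho^{-N+o(N)}$, as for polynomials. We prove that it becomes $\rho^{-2N+o(N)}$ when the biases are trained, and $\rho^{-3N+o(N)}$ when all parameters are trained. The lower bounds place no restriction on the weights. The main construction shows that every polynomial of degree at most $(3-o(1))N$ is a uniform limit of networks with $N$ neurons. It also gives exact interpolation of any $(3-o(1))N$ data points. The factor three depends on the activation: for erf and arctan the optimal factor is two.

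## 1. Introduction

Artificial neural networks are now widely used as trial functions in numerical analysis, where they compete with spectral methods. Leshno et al. (1993) [2] showed that one hidden layer with a continuous non-polynomial activation suffices for density. Mhaskar (1996) [3] obtained geometric convergence for analytic targets by letting the network imitate a polynomial.

RPNNs simplify training by fixing the hidden layer in advance. Fabiani (2024) [1] studied their best approximations by matching $N$ external weights to a polynomial of degree $N$. He compared them at equal $N$ with Legendre polynomials and with fully trained Feedforward Neural Networks (FNNs), which have $3N+1$ parameters instead of $N+1$. He noted that FNNs could in principle be more accurate, but found no significant advantage of either type of network over polynomials. More recently, Ming and Yu (2025) [4] proved spectral rates for random Fourier features. Li, Mao and Xu (2026) [5] and Fu and Wang (2026) [6] obtained optimal Sobolev rates with frozen hidden layers.

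For trained networks, the known constructions also spend at least about one neuron per coefficient of a general univariate polynomial. Rolnick and Tegmark (2018) [7] use $m+1$ neurons, without biases, for degree $m$. De Ryck, Lanthaler and Mishra (2021) [8] use $(m+1)/2$ tanh neurons for odd polynomials of odd degree $m$, and $3(m+1)/2$ for general ones. For interpolation, Sontag (1992) [9] showed that $N$ sigmoidal neurons fit any $2N-1$ data points to arbitrary accuracy. Lower bounds are known for Sobolev classes, by Maiorov and Meir (2000) [10], and under constraints on the coefficients, by Attali (2026) [11]. To our knowledge, the optimal exponent for analytic targets has not been determined.

Counting parameters does not settle the question. A real rational function of type $(N,N)$ has $2N+1$ parameters, but at most $N$ zeros unless it vanishes identically. It therefore cannot approximate the Chebyshev polynomial $T_{N+1}$, and its worst-case rate is the same as that of polynomials. We ask how many of the three parameters of a neuron can be put to use for *every* target.

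### 1.1 Main contributions

For the logistic sigmoid, all three can. We prove that $N$ neurons reproduce, in the limit, every polynomial of degree at most $(3-o(1))N$. A matching lower bound gives the exact rate $\rho^{-3N+o(N)}$. Thus a trained network asymptotically needs one third as many neurons as the best possible RPNN for the same worst-case accuracy. The construction also raises Sontag's two data points per neuron to the optimal three.

No argument valid for all analytic sigmoids could give this result, since erf and arctan networks have the exact rate $\rho^{-2N}$. Those networks have fewer than $2N$ sign changes. We show that logistic networks can have $cN\log N$.

The new ingredient is a cancellation among high derivatives. After rescaling, the high derivatives of a logistic neuron converge to those of a theta function. An identity between theta functions lets one neuron cancel arbitrarily many others, while the parameters of those others remain independent.

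### 1.2 Outline

Section 2 fixes notation and states the interpolation theorem. Section 3 proves the lower bounds. Section 4 contains the main result and the construction. Section 5 compares activation functions, and Section 6 discusses limitations. Two proofs are deferred to the appendices.

## 2. Preliminaries on random projection and fully trained networks

Let $I=[-1,1]$, and let $\Pi_m$ be the real polynomials of degree at most $m$. We write $\operatorname{dist}_p$ for distance in $L^p(I)$. We consider networks

$$f_N(x)=\beta^o+\sum_{j=1}^N w_j\,\psi(\alpha_jx+\beta_j),\qquad \psi(u)=\frac1{1+e^{-u}}, \tag{1}$$

with real parameters. Since $\tanh u=2\psi(2u)-1$, everything applies equally to tanh.

Let $\mathcal M_N(\boldsymbol\alpha,\boldsymbol\beta)$ be the RPNN space obtained by fixing the slopes $\boldsymbol\alpha$ and the biases $\boldsymbol\beta$. Let $\mathcal M_N(\boldsymbol\alpha)$ be the set obtained by fixing only the slopes, and $\mathcal M_N$ the set of all networks (1).

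### 2.1 Analytic targets

For $\rho>1$, let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Let $\mathcal A_\rho$ be the set of functions holomorphic in $\mathcal E_\rho$, bounded there by $1$, and real on $I$. The Chebyshev polynomials satisfy $|T_k|\le\rho^k$ on $\mathcal E_\rho$. Bernstein's theorem [12, Theorem 8.2] states that

$$\operatorname{dist}_\infty(f,\Pi_m)\le\frac{2\rho^{-m}}{\rho-1},\qquad f\in\mathcal A_\rho. \tag{2}$$

### 2.2 Exact interpolation

An RPNN space has dimension at most $N+1$, which limits the number of arbitrary values it can interpolate. Training triples this number.

**Theorem 2.1.** Let $n_N$ be the largest $n$ such that, for all distinct $x_1,\dots,x_n\in\mathbb R$ and all $y_1,\dots,y_n\in\mathbb R$, some $f_N\in\mathcal M_N$ satisfies $f_N(x_i)=y_i$ for every $i$. Then $n_N/N\to3$.

The proof is in Appendix A.

## 3. Best approximation with frozen and trained parameters

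**Definition.** For fixed $\rho>1$ and $1\le p\le\infty$, the optimal worst-case errors with one, two and three trained parameters per neuron are

$$
\begin{aligned}
E_N^{(1)}&=\inf_{\boldsymbol\alpha,\boldsymbol\beta}\ \sup_{f\in\mathcal A_\rho}\operatorname{dist}_p\big(f,\mathcal M_N(\boldsymbol\alpha,\boldsymbol\beta)\big),\\
E_N^{(2)}&=\inf_{\boldsymbol\alpha}\ \sup_{f\in\mathcal A_\rho}\operatorname{dist}_p\big(f,\mathcal M_N(\boldsymbol\alpha)\big),\\
E_N^{(3)}&=\sup_{f\in\mathcal A_\rho}\operatorname{dist}_p(f,\mathcal M_N).
\end{aligned}
$$

We bound these from below using a random target. The method is the classical counting of sign patterns, as in [10, 13]. It is combined with the observation, used by Bartlett and Williamson [14], that a logistic network on a uniform grid is rational in suitable parameters.

We use Warren's theorem [13] in the form given in [15]. If $S\ge W$, then $S$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDS/W)^W$ sign vectors in $\{-1,0,1\}^S$.

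**Theorem 3.1.** Let $(a_k)_{k\ge0}$ be positive, nonincreasing and summable, and let

$$f=\sum_{k\ge0}\xi_ka_kT_k,$$

where the $\xi_k$ are independent and uniform on $[-1,1]$. For $q=1,2,3$, let $\mathcal F_N$ be $\mathcal M_N(\boldsymbol\alpha,\boldsymbol\beta)$, $\mathcal M_N(\boldsymbol\alpha)$ or $\mathcal M_N$, respectively, with frozen parameters prescribed arbitrarily for each $N$. For every $\delta>0$ there is a constant $C$ such that, almost surely,

$$\operatorname{dist}_1(f,\mathcal F_N)\ge N^{-C}a_{\lceil(q+\delta)N\rceil}\qquad\text{for all large }N.$$

*Proof.* Put

$$m=\lceil(q+\delta)N\rceil,\quad W=qN+1,\quad M=4m^2,\quad J=N^{\lceil16/\delta\rceil},\quad \varepsilon=\frac{a_m}{4MJ}.$$

For $t\in[0,1]$, consider the grid $x_i=-1+2(i+t)/M$, $0\le i<M$. Let $B_t$ be the event that some $g\in\mathcal F_N$ satisfies $\max_i|(f-g)(x_i)|<M\varepsilon$. We have

$$\int_0^1\sum_i|(f-g)(x_i)|\,dt=\frac M2\|f-g\|_1 .$$

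Hence $\operatorname{dist}_1(f,\mathcal F_N)<\varepsilon$ implies $B_t$ for a set of $t$ of measure at least $1/2$. By Fubini's theorem,

$$\mathbb P\big(\operatorname{dist}_1(f,\mathcal F_N)<\varepsilon\big)\le2\sup_t\mathbb P(B_t). \tag{3}$$

Fix $t$. Every point of $I$ is within $2/M$ of the grid. Markov's inequality $\|P'\|_\infty\le m^2\|P\|_\infty$ therefore gives $\|P\|_\infty\le2\max_i|P(x_i)|$ for $P\in\Pi_{m-1}$. Each Chebyshev coefficient of $P$ is at most $2\|P\|_\infty$ in modulus. By the Hahn–Banach theorem, these coefficients extend to linear functionals $\lambda_0,\dots,\lambda_{m-1}$ of the grid values, with $|\lambda_k(v)|\le4\max_i|v(x_i)|$.

Condition on the tail $f^{*}=\sum_{k\ge m}\xi_ka_kT_k$, and set $Z_k(g)=\lambda_k(g-f^*)/a_k$. On $B_t$, some $g\in\mathcal F_N$ satisfies

$$|\xi_k-Z_k(g)|\le 1/J,\qquad 0\le k<m. \tag{4}$$

With $U_j=e^{-\alpha_jx_0-\beta_j}$ and $V_j=e^{-2\alpha_j/M}$, we have $\psi(\alpha_jx_i+\beta_j)=(1+U_jV_j^i)^{-1}$. Thus

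$$Z_k=P_k/Q,\qquad Q=\prod_{i,j}(1+U_jV_j^i)>0,$$

where $P_k$ and $Q$ are polynomials of degree at most $D=NM^2+1=O(N^5)$ in $W$ variables. The variables are $\beta^o$, the $w_j$, the $U_j$ if $q\ge2$, and the $V_j$ if $q=3$.

Divide $[-1,1]$ into $J$ equal intervals. Consider the $m(J+1)$ polynomials $P_k-cQ$, where $c$ runs over the endpoints of these intervals. Once their signs are specified, (4) confines each $\xi_k\in[-1,1]$ to an interval of length at most $4/J$. Warren's theorem gives

$$\mathbb P(B_t)\le\Big(\frac{8eDm(J+1)}{W}\Big)^W\Big(\frac2J\Big)^m\le N^{15N+o(N)}J^{1-\delta N}\le N^{-N+o(N)},$$

uniformly in $t$. The claim follows from (3) and the Borel–Cantelli lemma. ∎

By conditioning, the theorem also holds for random frozen parameters independent of $f$.

The choice $a_k=e^{-\sqrt k}$ gives a $C^\infty$ function, since $\|T_k^{(l)}\|_\infty\le k^{2l}$. Even fully trained networks do not converge exponentially to it. The hypothesis of infinite differentiability in [1, Theorem 4.1] is therefore insufficient, which is why we work with analytic targets.

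## 4. Main result: The exact convergence exponents

**Theorem 4.1.** For every $\rho>1$ and $1\le p\le\infty$,

$$\lim_{N\to\infty}\big(E_N^{(q)}\big)^{1/N}=\rho^{-q},\qquad q=1,2,3.$$

Moreover, some $f\in\mathcal A_\rho$ satisfies $\operatorname{dist}_p(f,\mathcal M_N)^{1/N}\to\rho^{-3}$.

The upper bound for $q=3$ comes from a statement that requires no smoothness of the target.

**Theorem 4.2.** There are integers $m_N$ with $m_N/N\to3$ such that $\Pi_{m_N}$ lies in the closure of $\mathcal M_N$ in $C(I)$. Consequently,

$$\operatorname{dist}_p(f,\mathcal M_N)\le\operatorname{dist}_p(f,\Pi_{m_N})\qquad\text{for every }f\in L^p(I).$$

By (2) and Theorem 4.1, the constant $3$ cannot be increased. We prove both theorems after three lemmas.

### 4.1 Controlling derivatives at a point

A zero of a $C^1$ map is *regular* if the differential there is surjective.

**Definition.** A finite set $S$ of positive integers is *controlled by $n$ neurons* if the map

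$$(\boldsymbol w,\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^{3n}\longmapsto\big(g^{(k)}(0)\big)_{k\in S},\qquad g(x)=\sum_{j=1}^nw_j\psi(\alpha_jx+\beta_j), \tag{5}$$

has a regular zero.

The usual way to produce such a zero is to subtract a network from a copy of itself, as in [16, 17]. This wastes half of the neurons, a loss that Lemma 4.5 will avoid.

Regular zeros are stable: if $F$ has a regular zero $z$ and $F_k\to F$ in $C^1$ near $z$, then $F_k$ has a regular zero for all large $k$. To see this, let $R$ be a right inverse of $DF(z)$. For large $k$, the map $y\mapsto y-F_k(z+Ry)$ sends a small closed ball into itself and has derivative of norm at most $1/2$. Its fixed point gives the required zero.

The first lemma is a version of the small-slope argument of [2, 3].

**Lemma 4.3.** Suppose that $\{1,\dots,m\}$ is controlled by $n$ neurons, and let $B\subset\Pi_m$ be bounded. There are networks $g_{P,\varepsilon}\in\mathcal M_n$, depending continuously on $P\in B$, such that

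$$\sup_{P\in B}\|g_{P,\varepsilon}-P\|_\infty=O(\varepsilon)\qquad(\varepsilon\downarrow0).$$

If the differential at the regular zero is already surjective in $(\boldsymbol w,\boldsymbol\beta)$, the slopes can be chosen independent of $P$. If it is surjective in $\boldsymbol w$, so can both slopes and biases.

*Proof.* The implicit function theorem gives networks $g_y$ with $g_y^{(k)}(0)=y_k$ for $1\le k\le m$. Their parameters depend continuously on $y$ in a closed cube centered at $0$. Under the additional hypotheses, only the indicated parameters need to vary.

Choose $c>0$ so small that $y_k=c\,\varepsilon^{m-k}P^{(k)}(0)$ defines a point of this cube for all $P\in B$ and $0<\varepsilon\le1$. Set

$$g_{P,\varepsilon}(x)=P(0)+c^{-1}\varepsilon^{-m}\big(g_y(\varepsilon x)-g_y(0)\big).$$

Its Taylor polynomial of degree $m$ at $0$ is $P$. Its derivative of order $m+1$ is $O(\varepsilon)$ on $I$, uniformly in $P$, because the parameters of $g_y$ stay in a compact set. Taylor's theorem completes the proof. ∎

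The second lemma joins solutions at separated scales, in the spirit of Viro's patchworking [18].

**Lemma 4.4.** If $\{a,\dots,b\}$ is controlled by $n$ neurons and $\{b+1,\dots,c\}$ by $n'$ neurons, then $\{a,\dots,c\}$ is controlled by $n+n'$ neurons.

*Proof.* Let $g$ and $\tilde g$ have $n$ and $n'$ neurons. For $\varepsilon>0$, consider the network $g(x)+\varepsilon^{2b+1}\tilde g(x/\varepsilon^2)$. Up to nonzero constant factors, its derivatives at $0$ are

$$
\begin{aligned}
&g^{(k)}(0)+\varepsilon^{2(b-k)+1}\tilde g^{(k)}(0), && a\le k\le b,\\
&\tilde g^{(k)}(0)+\varepsilon^{2(k-b)-1}g^{(k)}(0), && b<k\le c.
\end{aligned}
$$

All exponents of $\varepsilon$ are positive. At $\varepsilon=0$ this system decouples, and it has a regular zero by hypothesis. By stability, it has one for small $\varepsilon>0$. ∎

### 4.2 Almost three derivatives per neuron

**Lemma 4.5.** For each odd $r\ge3$ there is $K(r)$ such that, for all $k\ge K(r)$, the set $\{k,\dots,k+3r-1\}$ is controlled by $r+1$ neurons.

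*Proof.* **Step 1: an identity of theta functions.** For $d\in\{1,r\}$, define

$$\Theta_d(\theta,s)=\sum_{j\in\mathbb Z}(-1)^j\exp\Big(-\tfrac12(\theta+jd)^2+s(\theta+jd)\Big),\qquad \boldsymbol V_d=\big(\partial_s^i\Theta_d\big)_{i=0}^{3r-1}.$$

Split the integers into residue classes modulo $r$. Since $r$ is odd, $(-1)^{l+jr}=(-1)^l(-1)^j$, and so

$$\Theta_1(0,s)=\sum_{l=0}^{r-1}(-1)^l\,\Theta_r(l,s). \tag{6}$$

**Step 2: the identity gives a regular zero.** We claim that the $3r$ entire functions of $s$

$$\Theta_r(l,s),\quad\partial_s\Theta_r(l,s),\quad\partial_\theta\Theta_r(l,s),\qquad0\le l<r, \tag{7}$$

are linearly independent. Since $\partial_\theta\Theta_r=s\Theta_r-\partial_s\Theta_r$, it suffices to consider a relation $X(s)+sY(s)\equiv0$, where

$$X=\sum_l\big(a_l\Theta_r(l,\cdot)+b_l\partial_s\Theta_r(l,\cdot)\big),\qquad Y=\sum_lc_l\Theta_r(l,\cdot).$$

Both $X$ and $Y$ have period $2\pi\mathrm i$. Comparing the relation at $s$ and $s+2\pi\mathrm i$ gives $Y\equiv0$, and then $X\equiv0$. For $u=l+jr$, the Fourier coefficients of $e^{su}$ in $X$ and $Y$ are

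$$(-1)^je^{-u^2/2}(a_l+b_lu)\qquad\text{and}\qquad(-1)^je^{-u^2/2}c_l.$$

These vanish for every $j$, so $a_l=b_l=c_l=0$. This proves the claim.

The Wronskian of linearly independent entire functions is not identically zero. Choose $s_*\in\mathbb R$ where the Wronskian of (7) does not vanish, and define $F:\mathbb R^{3r}\to\mathbb R^{3r}$ by

$$F\big((v_l,\theta_l,s_l)_{l<r}\big)=\sum_{l=0}^{r-1}v_l\boldsymbol V_r(\theta_l,s_l)-\boldsymbol V_1(0,s_*).$$

By (6), $F$ vanishes at $v_l=(-1)^l$, $\theta_l=l$, $s_l=s_*$. Its Jacobian determinant there equals that Wronskian up to sign. Hence the zero is regular.

**Step 3: high derivatives of a neuron.** Put $\kappa=\sqrt k$. For $d\in\{1,r\}$, choose an odd positive integer $\nu_d$ with $|\nu_d-\kappa/d|\le1$. Consider the neuron

$$\phi_{d,\theta,s}(x)=e^{-s\kappa}\,\psi\big(\alpha(x-\kappa+s)\big),\qquad\alpha=\frac{\kappa+\theta}{\nu_d}.$$

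Let $(\theta,s)$ range over a fixed bounded set. Then $\alpha\to d$ uniformly as $k\to\infty$, and $s<\kappa$ for large $k$. The expansion $\psi(z)=\sum_{n\ge1}(-1)^{n-1}e^{nz}$, valid for $z<0$, gives

$$\phi_{d,\theta,s}^{(l)}(0)=e^{-s\kappa}\sum_{n\ge1}(-1)^{n-1}(n\alpha)^le^{-(\kappa-s)n\alpha}. \tag{8}$$

For a smooth function $g$, define $L_kg\in\mathbb R^{3r}$ by

$$(L_kg)_i=e^k\kappa^{-k}\sum_{l=0}^i\binom il(-\kappa)^{i-l}g^{(k+l)}(0),\qquad0\le i<3r.$$

This is an invertible triangular transformation of $g^{(k)}(0),\dots,g^{(k+3r-1)}(0)$.

In (8), write $n=\nu_d+j$ and $u_j=n\alpha-\kappa=\theta+j\alpha$. Since $\nu_d$ is odd, $(-1)^{n-1}=(-1)^j$. The binomial theorem yields

$$(L_k\phi_{d,\theta,s})_i=\sum_{j\in\mathbb Z}(-1)^j\,u_j^i\,G_k(u_j)\,e^{su_j}, \tag{9}$$

where

$$G_k(u)=\begin{cases}(1+u/\kappa)^ke^{-\kappa u},&u>-\kappa,\\0,&u\le-\kappa.\end{cases}$$

The terms with $n\le0$ vanish, so the sum may indeed run over all of $\mathbb Z$.

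**Step 4: passage to the limit.** For $k\ge2$, the function $G_k$ is $C^1$ and $G_k'=-uH_k$. Here $H_k$ is defined like $G_k$, with the power $k$ replaced by $k-1$ and the same $\kappa$. Both $G_k$ and $H_k$ are log-concave, equal $1$ at $0$, and converge locally uniformly to $e^{-u^2/2}$.

Let $\gamma=1+\sup|s|$ and $R=2\gamma+2$. Since $R^2/2>\gamma R$, both functions are at most $e^{-\gamma R}$ at $\pm R$ for large $k$. Log-concavity then gives

$$G_k(u),\ H_k(u)\le e^{-\gamma|u|},\qquad|u|\ge R.$$

For each fixed $j$, we have $u_j\to\theta+jd$ and $\partial_\theta u_j=1+j/\nu_d\to1$. For large $k$ and all $j$, we also have $|\partial_\theta u_j|\le1+|j|$ and $|u_j|\ge|j|/2-|\theta|$.

Thus the terms of (9), and their first derivatives in $\theta$ and $s$, are bounded by $C(1+|j|)^{3r+2}e^{-|j|/2}$, with $C$ independent of $k$. Each of them converges uniformly in $(\theta,s)$. It follows that

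$$L_k\phi_{d,\theta,s}\longrightarrow\boldsymbol V_d(\theta,s)\quad\text{in }C^1\text{ on bounded sets of }(\theta,s).$$

Now consider the network with $r+1$ neurons

$$g=\sum_{l=0}^{r-1}v_l\,\phi_{r,\theta_l,s_l}-\phi_{1,0,s_*}.$$

As a function of $(v_l,\theta_l,s_l)_{l<r}$, the vector $L_kg$ converges to $F$ in $C^1$ on bounded sets. By Step 2 and stability, it has a regular zero for all large $k$. The weights and biases of $g$ depend smoothly on these variables. By the chain rule, the map (5) for $S=\{k,\dots,k+3r-1\}$ has a regular zero too. ∎

### 4.3 Proofs of the theorems

*Proof of Theorem 4.2.* Any singleton $\{k\}$ is controlled by one neuron: take $w=0$, $\alpha=1$, and $\beta$ with $\psi^{(k)}(\beta)\ne0$. Adding neurons with zero external weight preserves control.

Let $m_N$ be the largest $m$ such that $\{1,\dots,m\}$ is controlled by $N$ neurons. Surjectivity of the differential forces $m_N\le3N$.

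Fix an odd $r\ge3$ and let $K=K(r)$. Control the orders $1,\dots,K$ with one neuron each, and the subsequent orders in consecutive blocks from Lemma 4.5. Joining them by Lemma 4.4 gives

$$m_N\ge K+3r\Big\lfloor\frac{N-K}{r+1}\Big\rfloor,\qquad N\ge K.$$

Hence $\liminf m_N/N\ge3r/(r+1)$. Since $r$ is arbitrary, $m_N/N\to3$. Lemma 4.3 completes the proof. ∎

*Proof of Theorem 4.1.* **Upper bounds.** For each $q$, we control $\{1,\dots,m\}$ with $m=(q-o(1))N$, using only the trained parameters to obtain surjectivity.

For $q=3$, take $m=m_N$.

For $q=1$, take $m=N$, $\boldsymbol w=0$ and $\alpha_j=j$. Let all biases equal a number $\beta$ with $\psi^{(k)}(\beta)\ne0$ for $1\le k\le N$. The differential in $\boldsymbol w$ is the invertible matrix $(j^k\psi^{(k)}(\beta))_{k,j}$.

For $q=2$, take $m=2N-2$, $\alpha_j=j$ and $\beta_j=0$. We use the following property of the Taylor series of $\psi$:

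$$\text{for }k\ge1,\qquad\psi^{(k)}(0)\ne0\iff k\text{ is odd}. \tag{10}$$

Choose $\boldsymbol w\ne0$ with $\sum_jw_jj^k=0$ for $k=1,3,\dots,2N-3$. Any $N-1$ columns of this system form a scaled Vandermonde matrix in the nodes $j^2$, so every $w_j$ is nonzero. By (10), all derivatives of $g$ of orders $1,\dots,2N-2$ vanish at $0$. Moreover,

$$\partial_{w_j}g^{(k)}(0)=j^k\psi^{(k)}(0),\qquad\partial_{\beta_j}g^{(k)}(0)=w_jj^k\psi^{(k+1)}(0).$$

The first family is supported on the odd orders and the second on the even orders. Each is a scaled Vandermonde matrix of rank $N-1$. Hence the differential in $(\boldsymbol w,\boldsymbol\beta)$ is surjective.

In each case, apply Lemma 4.3 to $B=\{P\in\Pi_m:\|P\|_\infty\le2\}$, which contains the best uniform approximants of all $f\in\mathcal A_\rho$. Letting $\varepsilon\to0$, and using (2) and $\|\cdot\|_p\le2\|\cdot\|_\infty$, we obtain $E_N^{(q)}\le4\rho^{-m}/(\rho-1)$.

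**Lower bounds.** In Theorem 3.1, take $a_k=\rho^{-k}/(2(k+1)^2)$, so that $f\in\mathcal A_\rho$ always. For $q=1,2$, prescribe frozen parameters whose worst-case error is at most $E_N^{(q)}+e^{-N^2}$. Use $\|\cdot\|_1\le2\|\cdot\|_p$ and let $\delta\to0$ along a sequence. Almost surely,

$$\liminf_{N\to\infty}\operatorname{dist}_p(f,\mathcal F_N)^{1/N}\ge\rho^{-q}.$$

This proves the three lower bounds. For $q=3$, combined with the upper bound, it also proves the last assertion. ∎

## 5. On the selection of the activation function

Other standard analytic sigmoids gain nothing in the exponent from training their slopes.

**Theorem 5.1.** Replace $\psi$ in (1) by $\operatorname{erf}$ or $\arctan$. Then, for $N\ge2$,

$$\rho^{-2N}\le\sup_{f\in\mathcal A_\rho}\operatorname{dist}_\infty(f,\mathcal M_N)\le\frac{2\rho^2}{\rho-1}\,\rho^{-2N}.$$

*Proof.* Both activations satisfy (10), and Lemma 4.3 uses only smoothness. The argument for $q=2$ therefore puts $\Pi_{2N-2}$ in the closure of $\mathcal M_N$. Now (2) gives the upper bound.

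Suppose that $g\in\mathcal M_N$ takes strictly alternating signs at $2N+1$ increasing points. After a small perturbation, the $|\alpha_j|$ are nonzero and distinct. By the mean value theorem, $g'$ is not identically zero and has at least $2N-1$ zeros.

For arctan this is impossible, because $g'$ is rational with numerator of degree at most $2N-2$. For erf it contradicts a theorem of Kalai, Moitra and Valiant [19]: a nontrivial linear combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ real zeros.

Hence $\operatorname{dist}_\infty(T_{2N},\mathcal M_N)\ge1$. Since $\rho^{-2N}T_{2N}\in\mathcal A_\rho$, the lower bound follows. ∎

For the logistic sigmoid, a bound on the number of sign changes could not replace Theorem 3.1. No linear bound holds.

**Theorem 5.2.** There is $c>0$ such that, for all large $N$, some logistic network with $N$ neurons and all biases zero has at least $cN\log N$ sign changes in $(0,1)$.

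The proof is in Appendix B.

## 6. Discussion

Theorem 4.1 settles the comparison in [1] at the level of worst-case exponents. An RPNN whose hidden layer is independent of the target can match the polynomial exponent, but cannot exceed it. A fully trained logistic network exceeds it by a factor of exactly three per neuron. Measured per trained parameter, it ties with polynomials. The lower bound for $\mathcal M_N$ also covers every function-informed rule for selecting the hidden layer.

These are results on best approximation in exact arithmetic. The construction uses widely separated slopes and very large external weights, so it does not provide a stable training algorithm. We have not estimated $K(r)$, and therefore give no explicit bound on the term $o(N)$. It remains open whether $m_N=3N-O(1)$, and how much of the factor three survives under moderate bounds on the weights.

## Appendix A. Proof of the interpolation theorem

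The values of a network at $n$ fixed points depend smoothly on $3N+1$ parameters. If $n>3N+1$, the attainable values form a null set in $\mathbb R^n$. Hence $n_N\le3N+1$.

Conversely, let $n=m_N+1$. After an affine change of variable, all $x_i$ lie in $I$. Let $\Omega$ be the closed unit ball around $\boldsymbol y$ in $\mathbb R^n$. For $\boldsymbol v\in\Omega$, let $P_{\boldsymbol v}\in\Pi_{m_N}$ be the polynomial with $P_{\boldsymbol v}(x_i)=v_i$.

By Lemma 4.3, for small $\varepsilon$ the continuous map $\Phi(\boldsymbol v)=(g_{P_{\boldsymbol v},\varepsilon}(x_i))_i$ satisfies $|\Phi(\boldsymbol v)-\boldsymbol v|\le1$ on $\Omega$. Thus $\boldsymbol v\mapsto\boldsymbol y+\boldsymbol v-\Phi(\boldsymbol v)$ maps $\Omega$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\boldsymbol v)=\boldsymbol y$. Hence $n_N\ge m_N+1$. ∎

## Appendix B. Logistic networks with many sign changes

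Let $k=\lfloor(N-1)/2\rfloor$ and $\omega(t)=t-1-\log t$. For $t,x>0$, define

$$E(t)=e^{-k\omega(t)}T_k(t/3),\qquad g(x)=\sum_{l\ge1}(-1)^{l-1}E(lx).$$

The function $E$ is $e^{-kt}$ times a polynomial of degree $2k$, and

$$\partial_\alpha^i\psi(-\alpha x)\big|_{\alpha=k}=\sum_{l\ge1}(-1)^{l-1}(-lx)^ie^{-klx}.$$

So $g$ is a linear combination of these derivatives for $i\le2k$. Replacing them by forward differences in $\alpha$ shows that $g$ is a pointwise limit of networks with $2k+1\le N$ neurons and zero biases. Strict signs at finitely many points pass to these networks, so it suffices to count the sign changes of $g$.

For $2\le n\le k^{1/3}$, let $I_n=\{x:|nx-1|\le1/(4n)\}\subset(0,1)$. If $x\in I_n$, then $x\ge7/(8n)$, and so $|lx-1|\ge5/(8n)$ for every $l\ne n$. In particular, the intervals $I_n$ are disjoint.

We have $\omega(1)=\omega'(1)=0$ and $\omega''(t)=t^{-2}$, and $\omega$ is monotone on each side of $1$. Taylor's theorem therefore gives, for $x\in I_n$,

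$$\omega(nx)\le\frac1{20n^2},\qquad\omega(lx)\ge\frac1{10n^2}\quad(l\ne n).$$

At most $4n$ indices satisfy $lx\le3$, and for these $|T_k(lx/3)|\le1$. For $t>3$, the bound $|T_k(t/3)|\le(2t/3)^k$ gives

$$|E(t)|\le\big(\tfrac23t^2e^{1-t}\big)^k\le(0.82)^ke^{-k(t-3)/3}.$$

Consequently, for large $k$, uniformly in $n$ and $x\in I_n$,

$$\sum_{l\ne n}|E(lx)|\le4ne^{-k/(10n^2)}+2(0.82)^k<e^{-k/(20n^2)}.$$

At each $x\in I_n$ with $|T_k(nx/3)|=1$, the term $l=n$ thus determines the sign of $g$. Consecutive extrema of $T_k$ have opposite signs and are at most $\pi/k$ apart, while $nx/3$ covers an interval of length $1/(6n)$. Hence $g$ has at least $k/(6\pi n)-2$ sign changes in $I_n$. Summing over $n$ gives at least $\big(\tfrac1{18\pi}-o(1)\big)k\log k$ sign changes. ∎

## References

1. G. Fabiani, *Random projection neural networks of best approximation: convergence theory and practical applications*, arXiv:2402.11397 (2024).
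2. M. Leshno, V. Lin, A. Pinkus, S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks 6 (1993).
3. H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation 8 (1996).
4. P. Ming, H. Yu, *Spectral convergence of random feature method in one dimension*, arXiv:2507.07371 (2025).
5. J. Li, T. Mao, J. Xu, *Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations*, arXiv:2608.18520 (2026).
6. Z. Fu, Y. Wang, *Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks*, arXiv:2608.19797 (2026).
7. D. Rolnick, M. Tegmark, *The power of deeper networks for expressing natural functions*, ICLR (2018).
8. T. De Ryck, S. Lanthaler, S. Mishra, *On the approximation of functions by tanh neural networks*, Neural Networks 143 (2021).
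9. E. D. Sontag, *Feedforward nets for interpolation and classification*, J. Comput. System Sci. 45 (1992).
10. V. Maiorov, R. Meir, *On the near optimality of the stochastic approximation of smooth functions by neural networks*, Adv. Comput. Math. 13 (2000).
11. J.-G. Attali, *Analytic regularity and approximation limits of coefficient-constrained shallow networks*, arXiv:2601.04914 (2026).
12. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013).
13. H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968).
14. P. L. Bartlett, R. C. Williamson, *The VC dimension and pseudodimension of two-layer neural networks with discrete inputs*, Neural Computation 8 (1996).
15. P. W. Goldberg, M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning 18 (1995).
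16. S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer, *Network size and size of the weights in memorization with two-layers neural networks*, NeurIPS (2020).
17. L. Madden, C. Thrampoulidis, *Memory capacity of two layer neural networks with smooth activations*, arXiv:2308.02001 (2023).
18. O. Viro, *Patchworking real algebraic varieties*, arXiv:math/0611382 (2006).
19. A. T. Kalai, A. Moitra, G. Valiant, *Efficiently learning mixtures of two Gaussians*, STOC (2010).
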